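# Optimal Transfer of Causal Bounds in Risk-Averse Multi-Armed Bandits: Minimax and Instance-Dependent Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a multi-armed bandit (MAB) in which a learner seeks the arm with the largest Conditional Value at Risk (CVaR), aided by expert data with unobserved confounders. Such data confine the reward law of each arm to a known set. Shen, Dunn and Zavlanos reduce these sets to CVaR intervals, and their guarantee gives no gain for an arm whose interval reaches the optimal value. We transfer the sets themselves and give one algorithm that is optimal in two senses. For every choice of the sets, the risk level and the horizon, its worst-case regret is at most 20 times the minimax regret for those sets. At every instance, it also attains the best possible coefficient of $\ln n$, which can be smaller by an unbounded factor than what intervals permit. To obtain these results, we characterize the minimax regret by one-armed stopping problems. For convex sets we bound it through two-point Hellinger distances, with no logarithmic loss. Examples quantify the gains.

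## I. Introduction

In a MAB problem, an agent repeatedly chooses among arms with unknown reward distributions. When rare bad outcomes matter, as in health interventions, it is natural to rank the arms by CVaR, the mean of the worst $\alpha$-fraction of rewards [1]. Logs from an expert could shorten risky exploration. However, if the expert acted on a context that was not recorded, that context is an unobserved confounder (UC), and the logs only bound the effect of each arm [2], [3].

Shen, Dunn and Zavlanos [4] turn such bounds into an interval $[l_x,h_x]$ for the CVaR of each arm $x$, and clip an Upper Confidence Bound (UCB) at $h_x$. Let $\mu^*$ be the optimal CVaR, $\Delta_x$ the gap of arm $x$, and $l_{\max}=\max_x l_x$. For rewards in $[0,1]$, their main result [4, Thm. 3] bounds the number of pulls of a suboptimal arm by

$$
\mathbb E[T_x(n)]\le\begin{cases}0,&h_x<l_{\max},\\ 1,&l_{\max}\le h_x<\mu^*,\\ 3+4\ln(\sqrt2n)/(\alpha\Delta_x)^2,&h_x\ge\mu^*.\end{cases}\tag{1}
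$$

The last line is the bound available without expert data, and no lower bound is given.

Pruning and clipping were introduced for risk-neutral bandits in [5]. Sharma et al. [6] also extract variance information from bounds on the means, and Gong et al. [7] derive gap-dependent and minimax guarantees from exact or noisy bounds. In each case the MAB algorithm receives one interval per arm.

For CVaR bandits without expert data, the analysis of [8] has been improved in two directions. Baudry et al. [9] attain the asymptotically optimal constant, and Wang et al. [10] attain worst-case regret $\sqrt{Kn/\alpha}$ up to logarithmic factors, where $K$ is the number of arms. Neither benchmark accounts for causal information.

In this work, we determine the benchmarks for arbitrary armwise causal information and meet both with one algorithm. Theorem 2 characterizes the minimax regret within a factor of 20. Theorem 1 evaluates this characterization for convex sets. Theorem 3 sharpens (1): the second line tends to zero, the case $h_x=\mu^*$ becomes bounded, and the remaining case has the optimal constant.

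We know of no earlier characterization of the minimax regret, up to a universal constant, for arbitrary armwise sets, even when $\alpha=1$. Several ingredients have close precedents. The form of the asymptotic constant is due to Burnetas and Katehakis [11]; see [12] for convex structures under the mean criterion. Joint minimax and asymptotic optimality is known for unconstrained means [13]. Calibrating an arm against a known reward is the idea behind the Gittins index [14], and our horizon-dependent thresholds are in the spirit of Lai [15]. Donoho and Liu [16] showed that two-point Hellinger distances govern the estimation of linear functionals over convex classes. CVaR is a maximum of linear functionals, for which the general method of [17] loses a logarithm of the number of pieces. Lemma 1 avoids this loss.

Section II states the problem. Section III studies the one-armed problems and presents the algorithm, and Section IV analyzes its regret. Section V gives examples, and Section VI concludes.

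## II. Problem Definition

As in [4], rewards are discrete and bounded. We scale them to a set $\mathcal Y\subset[0,1]$ with $S$ elements. For a law $G$ on $\mathcal Y$ and $\alpha\in(0,1]$, the CVaR is

$$
c(G)=\max_{\nu\in[0,1]}c_\nu(G),\qquad c_\nu(G)=\nu-\alpha^{-1}\mathbb E_G(\nu-Y)^+ .
$$

The maximum is attained at the lower $\alpha$-quantile [1]. The function $c_\nu(G)$ is affine in $G$, and it is concave and $(1/\alpha)$-Lipschitz in $\nu$.

Pulling arm $x\in[K]$ gives an independent reward with law $F_x=P(\cdot\mid do(x))$. The learner knows a compact *causal set* $\mathcal M_x\ni F_x$ whose image under $c$ is an interval $[l_x,h_x]$. This covers the following cases.

- The *natural sets* $\{G:G(y)\ge P(x,y)\ \forall y\}$, where $P(x,y)$ is the law of the expert's data [2], [3].
- The *boxes* $\{G:LB(y,x)\le G(y)\le UB(y,x)\ \forall y\}$, computed in [4, Thm. 1] when the law of the UC is also known.
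- The *interval sets* $\{G:l_x\le c(G)\le h_x\}$, which carry exactly the input of the algorithm of [4].

The first two kinds are convex. An *instance* is any $F\in\prod_x\mathcal M_x$. Write $\mu_x=c(F_x)$, $\mu^*=\max_x\mu_x$ and $\Delta_x=\mu^*-\mu_x$. The regret and the minimax regret are

$$
R_n(F)=\sum_x\Delta_x\mathbb E[T_x(n)],\qquad R_n^*=\inf_{\text{algorithms}}\ \sup_FR_n(F).
$$

Algorithms know $n$ and may randomize. If some arm is optimal at every instance, playing it gives zero regret, so we exclude that case. A sequence of algorithms is *consistent* if $R_n(F)=o(n^a)$ for all $a>0$ and all instances $F$.

**Problem 1.** Given the causal sets, find an algorithm whose worst-case regret is within a universal constant of $R_n^*$, and whose coefficient of $\ln n$ is, at every instance, the smallest among consistent algorithms.

Let $H^2(F,G)=\frac12\sum_y(\sqrt{F(y)}-\sqrt{G(y)})^2$. This function is jointly convex, and $\mathrm{TV}(F^{\otimes s},G^{\otimes s})\le\sqrt{2sH^2(F,G)}$. Let $\hat F_s$ be the empirical law of $s$ samples, and let $\mathrm{kl}$ be the Kullback–Leibler divergence between Bernoulli laws. We use three standard facts.

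**(F1)** (Le Cam and Birgé; see [18, Ch. 16].) If $A,B$ are compact convex sets of laws and $H^2\ge h$ on $A\times B$, some test between them on $s$ samples has both error probabilities at most $e^{-sh}$.

**(F2)** ([19, Ch. 11].) Under $F$, $\ \mathbb P(s\,\mathrm{KL}(\hat F_s,F)>\gamma)\le(s+1)^Se^{-\gamma}$.

**(F3)** ([20].) If instances $F,F'$ differ only in arm $x$, then for every $[0,1]$-valued statistic $Z$,
$$\mathbb E_F[T_x(n)]\,\mathrm{KL}(F_x,F'_x)\ge \mathrm{kl}(\mathbb E_FZ,\mathbb E_{F'}Z)\ge\mathbb E_F[Z]\ln(1/\mathbb E_{F'}Z)-\ln2 .$$

Throughout, $C_0,C_1,\dots$ are universal constants.

## III. Transfer Learning with Causal Sets

We first compute the cost of comparing each arm with a known value. We then transfer the optimal comparison rules to the learner.

### A. One-Armed Optimization

A *rule* is a randomized stopping time $\tau\in\{0,\dots,n\}$ for the rewards of one arm. It *rejects* if $\tau<n$. It is *$\rho$-admissible* for arm $x$ at level $\mu$ if

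$$
(c(G)-\mu)\,\mathbb P_G(\tau<n)\le\rho\qquad\text{for all }G\in\mathcal M_x .
$$

Define

$$
\Gamma_x(\mu,\rho)=\min_{\tau\ \rho\text{-admissible}}\ \sup_{F\in\mathcal M_x}(\mu-c(F))^+\,\mathbb E_F\tau,\tag{2}
$$

$$
\Gamma(\rho)=\sup\Big\{\sum_{x\ne z}\Gamma_x(\mu,\rho):z\in[K],\ l_{\max}\le\mu\le h_z\Big\}.
$$

Call $\rho>0$ *feasible* if $\Gamma(\rho)\le n\rho$, and let $\rho_n$ be the infimum of the feasible values. Since $\Gamma(1)=0$, feasible values exist. Theorem 2 will show that $R_n^*$ is of order $n\rho_n$.

A rule is described by the numbers $\mathbb P(\tau>s\mid y_1,\dots,y_s)$ for $s<n$. These range over a polytope, on which $\mathbb E_F\tau$ and $\mathbb P_G(\tau<n)$ are affine. Hence the minimum in (2) is attained. Moreover, $\Gamma$ is finite, nonincreasing and convex, and therefore continuous on $(0,\infty)$.

To evaluate $\rho_n$, define for $a<b$

$$
N_x(a,b)=\max\{1/H^2(F,G):F,G\in\mathcal M_x,\ c(F)\le a,\ c(G)\ge b\},
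$$

and put $\Sigma(\mu,\omega)=\sum_xN_x(\mu-\omega,\mu+\omega)$. Empty maxima and suprema are zero. Let $I=[l_{\max},h_{(2)}]$, where $h_{(2)}$ is the second largest $h_x$. This interval is nonempty, because no arm is always optimal. Set

$$
\begin{aligned}
\underline\omega_n&=\sup\{\omega>0:\Sigma(\mu,\omega)\ge n\text{ for some }\mu\in I\},\\
\overline\omega_n&=\sup\{\omega>0:\Sigma(\mu,\omega)\ge n\sqrt{1+\operatorname{dist}(\mu,I)/\omega}\text{ for some }\mu\in\mathbb R\}.
\end{aligned}
$$

**Theorem 1.** *If the causal sets are convex, then $\underline\omega_n/128\le\rho_n\le C_0\,\overline\omega_n$.*

The two radii differ only through levels outside $I$. For example, they are equal if all the $l_x$ agree and the two largest $h_x$ agree, since $\Sigma$ then vanishes outside $I$.

The main difficulty is that the hypothesis $\{c\ge b\}$ is a union of convex sets, one for each $\nu$. The next lemma tests it at a cost independent of the number of these sets.

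**Lemma 1.** *Let $\mathcal M_x$ be convex, $a\in\mathbb R$, $w>0$, $\eta=w/126$, and $N=\sum_{j=0}^{251}N_x(a+j\eta,a+(j+1)\eta)$. Within $\mathcal M_x$, there is a test of "low", $c\le a$, against "high", $c\in[a+w,a+2w]$, that uses at most $C_1N$ samples and has both error probabilities at most $1/16$.*

*Proof.* If the high hypothesis is empty, answer low without sampling. Otherwise, if the low hypothesis is empty, answer high without sampling. In the remaining case $N\ge1$.

Put $\varepsilon=1/(16\cdot126\cdot5)$ and $s=\lceil7N\ln(12/\varepsilon)\rceil$. Split the high hypothesis into the 126 slices $\mathcal G=\{G\in\mathcal M_x:b-\eta\le c(G)\le b\}$, where $b=a+w+j\eta$ and $1\le j\le126$. For each nonempty slice we construct a test on $2s$ samples. It will err with probability at most $3\varepsilon$ on the slice and at most $5\varepsilon$ on the low hypothesis. Answering high when any of these tests does so proves the lemma.

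Fix a slice. Let $\mathcal M=\{G\in\mathcal M_x:c(G)\le b\}$, a convex set. For $G\in\mathcal M$ put

$$
d_G(\nu)=(b-c_\nu(G))/\eta,\qquad J_r(G)=\{\nu\in[0,1]:d_G(\nu)\le r\}.
$$

The function $d_G$ is nonnegative, convex in $\nu$ and affine in $G$. We have $\min d_G\le1$ on $\mathcal G$ and $\min d_F\ge126$ on the low hypothesis. By the definition of $N$, for $j\in\{2,6\}$,

$$
\min d_G\le j,\quad\min d_F\ge j+1\quad\Longrightarrow\quad H^2(F,G)\ge1/N.\tag{3}
$$

*Step 1: reference points.* By Lipschitz continuity, the intervals $J_6(G)$, $G\in\mathcal G$, have lengths bounded away from zero. So some finite subset of $[0,1]$ meets all of them. Take an inclusion-minimal such set $Q=\{q_1<\dots<q_{|Q|}\}$. As a notational convention, let $q_j=0$ for $j<1$ and $q_j=1$ for $j>|Q|$.

By minimality, for each $j\in[|Q|]$ there is $G_j\in\mathcal G$ with $J_6(G_j)\cap Q=\{q_j\}$. Thus $J_6(G_j)\subset[q_{j-1},q_{j+1}]$. Let $p_j$ minimize $d_{G_j}$, and let $V_i=[q_{i-2},q_{i+2}]$.

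*Step 2: local tests.* For $i\in[|Q|]$ and $r\in\{14,42\}$, we construct a test $O_{i,r}$ on $s$ samples with two properties.

- (a) If $G\in\mathcal G$ and $d_G(q_i)\le r$, it accepts with probability at least $1-\varepsilon$.
- (b) For every integer $k\ge3r$, it accepts with probability at most $\varepsilon2^{-k}$ on $B_k=\{F\in\mathcal M:d_F\ge k\text{ on }V_i\}$.

For $j\in[|Q|]$ with $|j-i|\le1$, consider the compact convex sets

$$
A_j=\{G\in\mathcal M:d_G(p_j)\le r\},\qquad A_j'=\{G\in\mathcal M:d_G(q_j)\le6,\ d_G\ge14\text{ off }V_i\}.
$$

These sets cover the laws in (a). Indeed, suppose that $J_r(G)$ contains at least three points of $Q$. Then it contains three consecutive ones $q_{j-1},q_j,q_{j+1}$ with $|j-i|\le1$. It therefore contains $p_j$, and $G\in A_j$. Otherwise $J_r(G)\subset V_i$, and $J_6(G)$ contains a point $q_j\in Q$ with $|j-i|\le1$, so $G\in A'_j$.

Each of these sets is separated from $B_k$. Let $F\in B_k$.

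If $G\in A_j$, put $t=3/k\le1/2$. The law $(1-t)G_j+tG$ has $d\le2$ at $p_j$. The law $(1-t)G_j+tF$ has $d\ge tk=3$ on $V_i$, and $d\ge6(1-t)\ge3$ elsewhere. By (3) and joint convexity, $1/N\le tH^2(F,G)$.

If $G\in A_j'$, put $t=7/k\le1/2$. Then $(1-t)G+tF$ has $d\ge7$ everywhere, while $\min d_G\le6$. Again $1/N\le tH^2(F,G)$.

In both cases $H^2(F,G)\ge k/(7N)$. By (F1), each of the at most six sets can be tested against $B_k$ with errors at most $(\varepsilon/12)^k\le\varepsilon2^{-k}/6$. Let $O_{i,r}$ accept if some nonempty set among the six wins against every nonempty $B_k$, $k\ge3r$. Union bounds give (a) and (b).

*Step 3: the slice test.* Go through the grids $2^{-m}\mathbb Z\cap[0,1]$ for $m=0,1,\dots$. For each grid point, append to a list the nearest point of $Q$ weakly to its left and the nearest weakly to its right, if they exist and are not yet listed.

Run all the tests $O_{i,14}$ on the first $s$ samples, and let $q_{\hat\imath}$ be the first listed point whose test accepts. If there is none, answer low. Otherwise run $O_{j,42}$, for $|j-\hat\imath|\le2$, on the next $s$ samples, and answer high if and only if one of them accepts. By (b) with $k=126$, the error on the low hypothesis is at most $5\varepsilon$.

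*Step 4: the error on the slice.* Fix $G\in\mathcal G$. Let $\ell$ be the length of $J_{14}(G)$, and take the grid whose mesh $\theta$ lies in $(\ell/2,\ell]$. Let $Q'$ be the initial part of the list produced up to and including this grid.

The interval $J_{14}(G)$ contains a grid point and a point of $Q$. Hence it contains a point of $Q'$, whose test accepts with probability at least $1-\varepsilon$. Also, each closed grid cell contains at most two points of $Q'$, since only the first and last points of $Q$ in the cell can have been listed.

Call $i$ *bad* if $d_G\ge42$ on $V_i$. Then $V_i$ lies entirely on one side of $J_{14}(G)$. Let $i_1<i_2<\cdots$ be the bad indices of $Q'$ on the right, and let $p$ minimize $d_G$. For $t\ge7$, the interval $[p,q_{i_{t-2}}]$ contains at least $t-2$ points of $Q'$. Therefore

$$
t-2\le2(q_{i_{t-2}}-p)/\theta+4,\qquad\text{so}\qquad q_{i_{t-2}}-p\ge(t-6)\ell/4 .
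$$

The left endpoint of $V_{i_t}$ is at least $q_{i_{t-2}}$. Convexity gives $d_G(\nu)\ge13(\nu-p)/\ell$ to the right of $J_{14}(G)$. Thus $d_G\ge t-6$ on $V_{i_t}$.

The left side is symmetric. By (b), some bad index of $Q'$ is accepted with probability at most $2\varepsilon\sum_{t\ge1}2^{-\max(42,\,t-6)}\le\varepsilon$.

So, with probability at least $1-2\varepsilon$, the index $\hat\imath$ exists and is not bad. The interval $J_{42}(G)$ then meets $V_{\hat\imath}$ and contains a point of $Q$. It must therefore contain some $q_j\in Q$ with $|j-\hat\imath|\le2$. By (a), the second stage answers high with probability at least $1-\varepsilon$. ∎

**Lemma 2.** *If $\mathcal M_x$ is convex, $\omega>0$ and $r\ge1$ is an integer, then*
$$N_x(a,a+2r\omega)\le4r^{-3}\sum_{j=1}^rN_x(a+2(j-1)\omega,\,a+2j\omega).$$

*Proof.* Suppose that the left side is positive and attained by $F,G$. Put $F_t=(1-t)F+tG$. Since $F_t\ge\min(t,1-t)(F+G)$ and $\sum_y(F-G)^2/(F+G)\le4H^2(F,G)$,

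$$
\|\partial_t\sqrt{F_t}\|_2\le H(F,G)/\sqrt{\min(t,1-t)} .
$$

Integrating, the segment has $H$-length at most $2H(F,G)$. Choose $t_0<\dots<t_r$ with $c(F_{t_j})=a+2j\omega$, and let $H_j=H(F_{t_{j-1}},F_{t_j})$. Jensen's inequality gives $\sum_jH_j^{-2}\ge r^3/(\sum_jH_j)^2\ge r^3/(4H^2(F,G))$. ∎

*Proof of Theorem 1. Lower bound.* Suppose that $\mu\in I$, $\Sigma(\mu,\omega)\ge n$ and $\rho<\omega/128$. Consider an arm with $N=N_x(\mu-\omega,\mu+\omega)>0$, attained by $F,G$, and put $s=\min(n,\lceil N/32\rceil)$. An admissible rule has $\mathbb P_G(\tau<n)\le1/4$, so

$$
\mathbb P_F(\tau<s)\le\tfrac14+\sqrt{2(s-1)/N}\le\tfrac12 .
$$

Hence $\Gamma_x(\mu,\rho)\ge\omega\min(n,N)/64$, and these costs sum to at least $n\omega/64$. Either of the two arms with the largest $h_x$ may serve as $z$ in the definition of $\Gamma$, and one of these choices retains half of the sum. Thus $\Gamma(\rho)\ge n\omega/128>n\rho$, and $\rho$ is not feasible.

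*Upper bound.* Fix $\omega>\overline\omega_n$ and put $\rho=252\omega$. If $h_{(2)}<\mu\le h_z$, every arm other than $z$ has zero cost, with $\tau=0$. So let $\mu\in I$, and choose an integer $M\ge0$ with $2^M\rho\ge1$.

Our rule for arm $x$ goes through the stages $m=M,\dots,0$, using fresh samples for every test. At stage $m$, with $w=2^m\rho$:

1. Repeat the test of Lemma 1 with $a=\mu$ until the low answers outnumber the high ones by $m+1$.
2. Repeat the test with $a=\mu-w$ exactly $2m+1$ times, and reject if the majority is low.

The rule also rejects on completing stage 0, and it is truncated at $n$ samples. The low hypothesis in step 1 is nonempty, so this step cannot loop forever without sampling. Under either of its hypotheses, the majority in step 2 errs with probability at most $\binom{2m+1}{m+1}16^{-m-1}\le4^{-m}/16$.

To check admissibility, let $u=c(G)-\mu$. The case $u<\rho$ is trivial, so let $2^k\rho\le u<2^{k+1}\rho$ with $0\le k\le M$. Rejection requires an error in step 2 at some stage $m>k$, or the completion of step 1 at stage $k$. By the gambler's ruin formula, the latter has probability at most $15^{-k-1}$. The total is at most $4^{-k}/2$, so $u\,\mathbb P_G(\tau<n)\le\rho$.

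To bound the cost, let $g=\mu-c(F)>0$, and let $s_x(m)$ be the larger sample size of the two tests at stage $m$. Once reached, that stage takes at most $4(m+1)s_x(m)$ samples in expectation. Each stage $m'$ with $2^{m'}\rho\le g$ is survived with probability at most $1/16$. Consequently $g\,\mathbb P_F(\text{stage }m\text{ is reached})\le2^{m+1}\rho$, and

$$
\Gamma_x(\mu,\rho)\le8\rho\sum_{m=0}^M(m+1)2^ms_x(m).
$$

At stage $m$ we have $\eta=2^{m+1}\omega$, so Lemma 2 applies with $r=2^m$. All the levels involved lie within $2w=504\cdot2^m\omega$ of $I$. Since $\omega>\overline\omega_n$,

$$
\sum_xs_x(m)\le 2\cdot252\,C_1\cdot4\cdot4^{-m}\,n\sqrt{1+504\cdot2^m}\le C_2\,n\,2^{-3m/2}.
$$

The series $\sum_m(m+1)2^{-m/2}$ converges. Thus $\Gamma(\rho)\le C_3n\rho$ for some $C_3\ge1$, and $C_3\rho$ is feasible by monotonicity. Let $\omega\downarrow\overline\omega_n$. ∎

**Corollary 1.** *Let the causal sets be convex, and let $v_x$ be the largest lower $\alpha$-quantile of a law in $\mathcal M_x$. Then $\rho_n\le2C_0\sqrt{\sum_xv_x^2/(\alpha n)}$.*

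*Proof.* Let $F,G\in\mathcal M_x$, let $\nu$ be the lower $\alpha$-quantile of $G$, and put $\zeta=H(F,G)/\sqrt\alpha$. We have $G(Y<\nu)\le\alpha$ and $F-G=(\sqrt F-\sqrt G)^2+2\sqrt G(\sqrt F-\sqrt G)$. By the Cauchy–Schwarz inequality,

$$
c(G)-c(F)\le\frac\nu\alpha\sum_{y<\nu}|F(y)-G(y)|\le\nu(2\zeta^2+2\sqrt2\zeta).
$$

Also $c(G)-c(F)\le\nu$. Together these give $c(G)-c(F)\le4v_x\zeta$. Hence $\Sigma(\mu,\omega)\le4\sum_xv_x^2/(\alpha\omega^2)$, and Theorem 1 applies. ∎

The last inequality also shows that levels at distance at least $\epsilon$ from $I$ contribute at most $(4K/(\alpha n\sqrt\epsilon))^{2/3}$ to $\overline\omega_n$. They are therefore negligible at the scale $n^{-1/2}$.

### B. Causal Set Constrained MAB

From now on convexity is not assumed. Fix a feasible $\rho$ and an arm $x_0$ with $l_{x_0}=l_{\max}$. The *levels* are the numbers $l_{\max}+j\rho$ for integers $j\ge0$. For each level $\mu<h_x$, let $\tau_{x,\mu}$ attain the minimum in (2). Put

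$$
\delta=\min\Big\{\rho,\frac1{n\ln(en)}\Big\},\qquad L=\ln\frac{3n}\delta,\qquad\beta(u)=\min\Big\{3\ln^+\frac u\rho,\ \ln\frac1\delta\Big\}.
$$

**Algorithm 1: Causal set constrained CVaR-UCB**

For each arm $x$, initially reject all levels $\mu\ge h_x$. Rejections are permanent, and rejecting a level for an arm rejects all higher levels for that arm. In each round:

1. Let $\mathrm{UCB}_x$ be the highest level not rejected for $x$, or $-\infty$ if there is none.
2. Pull an arm with the largest $\mathrm{UCB}_x$. If all of these equal $-\infty$, pull $x_0$.
3. Suppose that this was the $s$-th pull of $x$, and let $\hat F_{x,s}$ be the empirical law of its rewards. Reject for $x$ each remaining level $\mu$ that meets one of the following conditions.
   - **(A)** Four independent copies of $\tau_{x,\mu}$, run one after another on the rewards of $x$, have all rejected.
   - **(B)** $s\,\mathrm{KL}(\hat F_{x,s},G)>\beta(c(G)-\mu)+(S+2)\ln(s+1)$ for every $G\in\mathcal M_x$ with $c(G)>\mu$.
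   - **(C)** $\mu>c(\hat F_{x,s})+\sqrt{3L/(\alpha s)}$.

Condition (A) controls the worst case, (B) gives the asymptotic constant, and (C) gives an explicit bound at every horizon.

## IV. Regret Analysis

We begin with a concentration inequality of a known type (cf. [10]).

**Lemma 3.** *Under $F$, $\ \mathbb P(|c(\hat F_s)-c(F)|>\epsilon)\le3e^{-\alpha s\epsilon^2/3}$.*

*Proof.* We may assume $\epsilon\le1$. Generate $Y$ by applying the quantile function of $F$ to a uniform variable $U$, and put $B=\mathbb I\{U\le\alpha\}$. Let $\nu_0$ be the lower $\alpha$-quantile of $F$, and let bars denote sample means. We have $(\nu-Y)^+\ge B(\nu-Y)$, and the right side is affine in $\nu$. Hence

$$
\nu_0-\overline{(\nu_0-Y)^+}/\alpha\le c(\hat F_s)\le\max\{\overline{BY}/\alpha,\ 1-\overline{B(1-Y)}/\alpha\}.
$$

Each of the three expressions containing a bar has mean $c(F)$. Each averaged variable lies in $[0,1]$ and has variance at most $\alpha$. Apply Bernstein's inequality to each. ∎

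Draw all rewards and auxiliary randomness in advance, independently across arms. Fix an optimal arm $z$. Let $\hat\mu$ be the maximum of $l_{\max}$ and the value that $\mathrm{UCB}_z$ has after the first $n-1$ rewards of $z$. Then $\hat\mu\in[l_{\max},h_z]$, and $\hat\mu$ is independent of the other arms. Since the indices never increase,

$$
x\ne z\text{ is pulled only if }\hat\mu\text{ is not yet rejected for }x,\text{ or if }x=x_0\text{ and }\hat\mu=l_{\max}.\tag{4}
$$

**Lemma 4.** *The variable $W=(\mu^*-\hat\mu)^+$ satisfies $\mathbb EW\le6\rho$ and, for $u>0$,*
$$n\,\mathbb P(W\ge u)\le e_n(u):=24n(\rho/u)^3+2/\ln(en).$$

*Proof.* Let $\lambda$ be the lowest level rejected for $z$ after $n-1$ rewards, and put $D=(\mu^*-\lambda)^+\le1$. Then $W\le\rho+D$.

Let $u\ge\rho$. The event $D\ge u$ requires a level at most $\mu^*-u$ to meet (A), (B) or (C).

- By admissibility, (A) contributes at most $\sum_{j\ge0}(\rho/(u+j\rho))^4\le\frac43(\rho/u)^3$.
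- Taking $G=F_z$ and using (F2) and the monotonicity of $\beta$, (B) contributes at most $\sum_{s\ge1}(s+1)^{-2}e^{-\beta(u)}\le(\rho/u)^3+\delta$.
- By Lemma 3, (C) contributes at most $3ne^{-L}=\delta$.

Therefore $\mathbb P(D\ge u)\le3(\rho/u)^3+2\delta$, and this bound is trivial for $u<\rho$. Integrating the smaller of this bound and $1$ over $[0,1]$ gives $\mathbb ED\le3\rho+2\delta\le5\rho$.

For $u\ge2\rho$, the tail bound for $W$ follows from $\mathbb P(W\ge u)\le\mathbb P(D\ge u/2)$. For $u<2\rho$ it is trivial. ∎

The next result shows that Algorithm 1 is optimal in the worst case, up to a universal constant, for the very sets it receives.

**Theorem 2.** *For all causal sets, all $\alpha\in(0,1]$ and all $n\ge1$, the number $\rho_n$ is positive and feasible. Algorithm 1 with $\rho=\rho_n$ satisfies*

$$
\tfrac12n\rho_n\le R_n^*\le\sup_FR_n(F)\le10\,n\rho_n\le20R_n^* .
$$

*Proof. Upper bound.* Let $\rho$ be feasible. On every sample path,

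$$
\sum_x\Delta_xT_x(n)\le nW+\sum_{x\ne z}(\hat\mu-\mu_x)^+T_x(n).
$$

If $\hat\mu>\mu_x$, the second alternative in (4) is impossible. By (A), $T_x(n)$ is then at most the sum of the four copies of $\tau_{x,\hat\mu}$. This also holds if a copy fails to reject, because that copy equals $n$. (If $\hat\mu\ge h_x$, then $T_x(n)=0$.) Conditioning on $\hat\mu$ and using independence,

$$
R_n(F)\le6n\rho+4\Gamma(\rho)\le10n\rho .
$$

No arm is always optimal, so $R_n^*\ge R_1^*>0$. Hence

$$
\rho_n\ge R_1^*/(10n)>0,\tag{5}
$$

and $\rho_n$ is feasible by the continuity of $\Gamma$.

*Lower bound.* Take any algorithm with worst-case regret $R$, and put $\rho=2R/n$. Fix $z$, a value $\mu\in[l_{\max},h_z]$, and $\epsilon>0$. Choose $F_z\in\mathcal M_z$ with $c(F_z)=\mu$.

For $x\ne z$, the set $\{F\in\mathcal M_x:c(F)\le\mu\}$ is nonempty. The admissible rules form a compact convex set, and the cost is affine in both the rule and a prior on $F$. By the minimax theorem, there is a finitely supported prior $\pi_x$ on this set such that every $\rho$-admissible rule has

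$$
\int(\mu-c(F))\,\mathbb E_F\tau\;\pi_x(dF)\ge\Gamma_x(\mu,\rho)-\epsilon.\tag{6}
$$

We now turn the algorithm into a rule for arm $x$. Give arm $z$ the law $F_z$, draw the laws of the remaining arms independently from their priors, and simulate the algorithm. Set $\tau=T_x(n)$ if $T_x(n)<n/2$, and $\tau=n$ otherwise. The event $\{T_x(n)\le s\}$ depends only on the first $s$ rewards of $x$ and on the simulated randomness. So $\tau$ is a rule, and $\tau\le2T_x(n)$.

Suppose that arm $x$ has law $G$ with $u=c(G)-\mu>0$. Every other arm then has gap at least $u$, so $u\,(n/2)\,\mathbb P_G(\tau<n)\le R$. The rule is therefore $\rho$-admissible.

When $F_x\sim\pi_x$, the simulations for the different arms $x$ all have the same distribution, and in it $\mu^*=\mu$. Summing (6) gives

$$
\sum_{x\ne z}(\Gamma_x(\mu,\rho)-\epsilon)\le2\,\mathbb E\sum_{x\ne z}\Delta_xT_x(n)\le2R=n\rho .
$$

Thus $\rho$ is feasible, and $n\rho_n\le2R$. ∎

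For convex sets, including the boxes of [4], Theorems 1 and 2 give

$$
n\underline\omega_n/256\le R_n^*\le10C_0\,n\overline\omega_n .\tag{7}
$$

We now turn to the improvement of (1). For a suboptimal arm, define

$$
\kappa_x=\inf\{\mathrm{KL}(F_x,G):G\in\mathcal M_x,\ c(G)>\mu^*\}\in(0,\infty].
$$

**Theorem 3.** *Fix the causal sets, $\alpha$, an instance and a suboptimal arm $x$. Algorithm 1 with $\rho=\rho_n$ satisfies*

$$
\mathbb E[T_x(n)]\le\begin{cases}0,&h_x<l_{\max},\\ e_n(\mu^*-h_x),&l_{\max}\le h_x<\mu^*,\\ O(1),&h_x=\mu^*,\\ (1/\kappa_x+o(1))\ln n,&h_x>\mu^*.\end{cases}
$$

*In all cases and for every $n$,*

$$
\mathbb E[T_x(n)]\le\frac{48L}{\alpha\Delta_x^2}+2+e_n(\Delta_x/2).\tag{8}
$$

*Here $L=(2+o(1))\ln n$, and $e_n(u)\to0$ for each $u>0$. Conversely, every consistent algorithm has $\liminf_n\mathbb E[T_x(n)]/\ln n\ge1/\kappa_x$.*

*Proof.* Enlarging every causal set to the whole simplex cannot decrease $R_n^*$. So Theorem 2 and Corollary 1 give $\rho_n=O(n^{-1/2})$, and $e_n(u)\to0$. By (5), $\ln(1/\delta)=(1+o(1))\ln n$.

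If $h_x<l_{\max}$, then $x\neq x_0$ and all levels are rejected for $x$ at the start, so $x$ is never pulled. If $h_x<\mu^*$, then by (4) a pull of $x$ implies $\hat\mu\le h_x$, and hence $W\ge\mu^*-h_x$. Lemma 4 gives the second line.

In the remaining bounds, the event $W\ge\Delta_x/2$ contributes at most $e_n(\Delta_x/2)$. Outside this event $\hat\mu>\mu_x+\Delta_x/2$, and by (4) arm $x$ is pulled only until $\hat\mu$ is rejected for it.

For (8), take $s=\lceil48L/(\alpha\Delta_x^2)\rceil$. The radius in (C) is then at most $\Delta_x/4$. By Lemma 3, $c(\hat F_{x,s})\le\mu_x+\Delta_x/4$ except with probability $\delta/n$. When this inequality holds, (C) rejects $\hat\mu$ by the $s$-th pull. This proves (8).

For the last two lines, fix a finite $\kappa\in(0,\kappa_x)$. By the continuity of $c$, we can also fix a finite $\kappa'>0$ strictly below $\inf\{\mathrm{KL}(F_x,G):c(G)\ge\mu_x+\Delta_x/2\}$. If $\hat F\ge(1-\epsilon)F_x$ coordinatewise, then for every $G$,

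$$
\mathrm{KL}(\hat F,G)\ge(1-\epsilon)\mathrm{KL}(F_x,G)+(1-\epsilon)\mathrm{Ent}(F_x)-\mathrm{Ent}(\hat F),
$$

where $\mathrm{Ent}$ is the Shannon entropy. Hence there are a neighborhood $\mathcal U$ of $F_x$ and an integer $s_1$ such that, for $\hat F\in\mathcal U$, $s\ge s_1$ and $G\in\mathcal M_x$,

$$
s\,\mathrm{KL}(\hat F,G)-(S+2)\ln(s+1)\ge\begin{cases}s\kappa,&c(G)>\mu^*,\\ s\kappa',&c(G)\ge\mu_x+\Delta_x/2.\end{cases}
$$

Let $\sigma\ge s_1$ be the first index from which $\hat F_{x,s}$ stays in $\mathcal U$. Its law does not depend on $n$, and $\mathbb E\sigma<\infty$ by Hoeffding's inequality.

Now apply (B) at level $\hat\mu$. For laws with $c(G)>\mu^*$, the term $\beta$ is at most $\ln(1/\delta)$. For laws with $\hat\mu<c(G)\le\mu^*$, it is at most $3\ln^+(W/\rho)\le3W/\rho$. So, on the event $W<\Delta_x/2$,

$$
T_x(n)\le\sigma+1+\frac{3W}{\rho\kappa'}+\mathbb I\{h_x>\mu^*\}\frac{\ln(1/\delta)}\kappa .
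$$

Since $\mathbb EW\le6\rho$, the first three terms have bounded expectation. This gives the third line, and letting $\kappa\uparrow\kappa_x$ gives the fourth.

The converse is the standard argument of [11], [20]. Replace $F_x$ by any $G\in\mathcal M_x$ with $c(G)>\mu^*$, and call the new instance $F'$. For $Z=1-T_x(n)/n$, consistency gives $\mathbb E_FZ\to1$ and $\mathbb E_{F'}Z=o(n^{a-1})$ for every $a>0$. Apply (F3) and take the infimum over $G$. ∎

## V. Examples

**An arm with $h_x>\mu^*$ can benefit from the data.** Let $\mathcal Y=\{0,\frac12,1\}$, $\alpha\le\frac12$ and $0<\Delta\le\frac1{16}$. The expert plays arm 1 and receives $\frac12$ with probability $\alpha/2$. Otherwise the expert plays arm 2 and receives $1$. The natural sets give the intervals $[0,\frac34]$ and $[\frac12,1]$.

Let $F_1$ put mass $2\alpha\Delta$ at $0$, mass $\alpha/2$ at $\frac12$, and the rest at $1$. Then $\mu_1=\frac34-2\Delta$. Let $\mu_2=\frac34-\Delta$, so that arm 1 has gap $\Delta$ and falls under the last line of (1).

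Any $G\in\mathcal M_1$ with $c(G)>\mu_2$ has $G(0)<\alpha\Delta$. Hence $\kappa_1\ge\mathrm{kl}(2\alpha\Delta,\alpha\Delta)\ge\alpha\Delta/3$, and Algorithm 1 has

$$
R_n\le(3/\alpha+o(1))\ln n .
$$

The interval set also contains the law $G$ obtained from $F_1$ by moving mass $4\alpha\Delta$ from $\frac12$ to $1$. This law has $c(G)=\frac34$ and $\mathrm{KL}(F_1,G)\le\sum_y(F_1-G)^2/G\le80\alpha\Delta^2$. By Theorem 3, every algorithm that is consistent on the interval sets has

$$
R_n\ge(1-o(1))\frac{\ln n}{80\alpha\Delta}.
$$

This applies to the algorithm of [4], and to any consistent pruned or clipped version of those in [9], [10]. The ratio of the two coefficients is unbounded as $\Delta\to0$.

**An explicit minimax rate.** Let $0,1\in\mathcal Y$. Suppose that the expert plays each arm with probability $P(x)\in[\alpha,1-2\alpha]$, and that the logged rewards of arm $x$ lie in $[u_x/2,u_x]$, where $0<u_x\le1$. For the natural sets and $n\ge\sum_xu_x^2/(\alpha\min_xu_x^2)$,

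$$
R_n^*\asymp\sqrt{\frac n\alpha\sum_xu_x^2}
$$

with universal constants. The upper bound follows from Corollary 1 and Theorem 2, since $v_x\le u_x$.

For the lower bound, put $\omega=\frac14\sqrt{\sum_xu_x^2/(\alpha n)}$. Let $F$ consist of $P(x,\cdot)$, mass $\alpha$ at $0$, and the remaining mass at $1$. Obtain $G$ by moving mass $t=4\alpha\omega/u_x\le\alpha$ from $0$ to $1$. Then $c(F)=0$, $c(G)\ge2\omega$ and $H^2(F,G)\le t^2/\alpha$. So $\omega\in I$ and $\Sigma(\omega,\omega)\ge n$, and (7) applies.

**The second line of (1) has a price.** Our bound $e_n(\mu^*-h_x)$ tends to zero, but it can exceed $1$ at short horizons. This is unavoidable for an algorithm that satisfies Theorem 2.

Take $\alpha=1$ and Bernoulli arms with $\mu_1\in[\frac14,\frac34]$ and $\mu_2=\frac12$. Suppose that $\mathbb E[T_2(n)]\le1$ whenever $\mu_1>\frac12$. By continuity, this also holds at $\mu_1=\frac12$. Now let $n$ be large and $\mu_1=\frac12-\Delta$, where $\Delta=\sqrt{\ln(n)/n}$. Either $\mathbb E[T_1(n)]\ge n/2$, or (F3) with $Z=T_2(n)/n$ gives $4\Delta^2\mathbb E[T_1(n)]\ge\frac12\ln n-\ln2$.

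In both cases the regret is $\Omega(\sqrt{n\ln n})$, whereas $R_n^*=O(\sqrt n)$. Thus no algorithm that satisfies (1) at all instances is minimax optimal up to a constant.

## VI. Conclusion

We gave a transfer learning algorithm for CVaR bandits that is within a factor of 20 of the minimax regret for any armwise causal sets, and that attains the optimal coefficient of $\ln n$ at every instance. For convex sets, we bounded the minimax regret from both sides by two-point Hellinger radii. We have not shown that these two radii are comparable for all convex sets; Theorems 2 and 3 do not require it.

The guarantees are statistical, since the convex program (2) is exponentially large as written. As in [4], the horizon is known and the causal bounds are assumed valid. Optimality is relative to the product of the supplied sets, so constraints that couple different arms are not exploited.
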